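\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\title{A communication lower bound for inverse covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\pf}{\noindent\emph{Proof.} }

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ machines holds $n<d$ independent samples of a $d$-dimensional Gaussian vector. They must decide whether two given coordinates, conditioned on all the others, are independent or almost fully correlated. We show that if condition numbers of order $d^2$ are allowed, every interactive protocol needs at least $(d-n)^2/m$ bits, up to logarithmic factors. Conversely, if the condition number is polynomial in $d$ and there are $d+O(1)$ samples in total, then $O((d-n)^2\log d)$ bits suffice. The bounds thus agree up to logarithms when $m$ is bounded. For two machines with $0.99d$ samples each, this one-bit question requires $\Omega(d^2)$ bits. It also follows that a one-pass algorithm with $s$ bits of memory needs $\Omega(d^2/\sqrt s)$ samples to answer it.
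\end{abstract}

\section{Introduction}

Let $Y=(Y_1,\dots,Y_d)$ be a centered Gaussian vector with an invertible covariance matrix $A$. The correlation of $Y_1$ and $Y_2$ conditioned on $Y_3=\dots=Y_d=0$, known as their partial correlation, is
$$
\rho(A)=-\frac{(A^{-1})_{1,2}}{\sqrt{(A^{-1})_{1,1}(A^{-1})_{2,2}}}.
$$
It vanishes exactly when the two coordinates are not adjacent in the graphical model of $Y$.

Eldan \cite{E} showed that this local quantity requires about as many samples as the whole covariance matrix. If singular matrices are allowed, fewer than $d/3$ samples do not even determine the rank of the conditional covariance of $(Y_1,Y_2)$. As a bound on the number of samples, this can only be improved by a constant factor, because $d+O(1)$ samples determine $\rho(A)$ to any fixed accuracy. The usual estimator, however, first forms a $d\times d$ matrix and then inverts it.

In this note we ask whether one must handle that much information in order to learn a single entry. Suppose that the samples are divided among several machines, so that together they have enough, but each has fewer than $d$. How much do they have to tell each other? We will see that, for a bounded number of machines and sufficiently ill-conditioned matrices, the answer is essentially the square of the number of samples that each machine is missing.

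We use the following model. Each of $m$ machines holds $n$ samples of $N(0,A)$, all of them independent. In a \emph{$b$-bit protocol} the machines write a total of at most $b$ bits on a common board. The contents of the board determine who writes next, when to stop, and the output. Each bit is a measurable function of the board and of the writer's samples. All these choices may also depend on shared randomness which is independent of the samples. There is no limit on computation or on the number of rounds. For $\kappa\ge1$, let $\mathcal A_\kappa$ be the set of symmetric $d\times d$ matrices with spectrum in $[1/\kappa,1]$.

\begin{theorem}\label{main}
For every $0<\eta\le\frac14$ there are $c,C>0$, depending only on $\eta$, with the following properties. Let $d>n\ge1$ and $m\ge1$, and write $\Delta=d-n$.
\begin{enumerate}
\item[(i)] Let $\kappa\ge Cd^2$. Suppose that a $b$-bit protocol decides between
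\begin{equation}\label{test}
\rho(A)=0\qquad\mbox{and}\qquad\rho(A)\ge1-\eta,
\end{equation}
and is correct with probability at least $\frac12+\eta$ for every $A\in\mathcal A_\kappa$ satisfying one of the two. Then
$$
b\ \ge\ \frac cm\left(\frac{\Delta}{\log(ed/\Delta)}\right)^2 .
$$
\item[(ii)] Let $\kappa\ge1$ and $mn\ge d+C$. There is a protocol with at most $C\Delta^2\log(2\kappa\Delta)$ bits which, for every $A\in\mathcal A_\kappa$, estimates $\rho(A)$ within $\eta$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

For example, two machines with $0.99d$ samples each need $\Omega(d^2)$ bits. Up to a logarithm, they might as well exchange all their data. When $m$ is bounded and $n\le0.99d$, the bound is of order $d^2$ in general, and the condition number $d^2$ is then nearly the smallest one for which this can be true (Remark \ref{cond}). We do not know whether the factor $1/m$ is necessary.

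Part (i) also improves Eldan's sample bound by a power of $d$ for every one-pass algorithm whose memory is at most $d^{2-\epsilon}$ bits.

\begin{corollary}\label{stream}
Let $\eta$ and $\kappa$ be as in Theorem \ref{main}(i). Suppose that an algorithm makes $p\ge1$ passes over a sequence of $N$ samples, keeps at most $s\ge1$ bits between consecutive samples, and decides (\ref{test}) on $\mathcal A_\kappa$ with probability at least $\frac12+\eta$. Then
$$
N\ge\frac{c'd^2}{\sqrt{ps}},
$$
where $c'>0$ depends only on $\eta$.
\end{corollary}

Let us describe the proof. As in \cite{E}, the two hypotheses differ by one missing dimension, but we remove this dimension in a different way. For a Haar distributed orthogonal matrix $O$, the matrix $\Id-O$ is almost surely invertible on one component of the orthogonal group, and is singular on the other. We build a covariance matrix whose partial correlation reveals the component. An orthogonal map on a proper subspace extends to both components, so a single machine learns essentially nothing. To treat several machines, we write the difference between the Haar measures of the two components as the operator $\det(\partial)$ applied to a positive measure. This reduces the problem to bounding the correlation of a product set with large minors of a Wishart matrix. Ordinary hypercontractivity loses a factor exponential in the degree, which is too much here. The main step is to show that for polynomials of degree at most two along every rank-one direction, the loss at a fixed exponent is only polynomial in the degree.

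The closest earlier result that we know of is due to Dagan, Kur and Shamir \cite{DKS}. They prove $\Omega(d^2)$ bounds on one-way communication and one-pass memory for finding an approximate null vector, and deduce a memory bound for solving a given linear system. For isotropic Gaussian regression to accuracy $\epsilon$ with subquadratic memory, Sharan, Sidford and Valiant \cite{SSV} proved that $\Omega(d\log\log(1/\epsilon))$ samples are needed, and this was recently improved to $\Omega(d\log(1/\epsilon))$ in \cite{O}. In these problems the output is a whole vector, and the bounds do not apply to one bit about one entry. The quadratic bounds of Dagan and Shamir \cite{DS} concern a correlated pair whose location is unknown, whereas our pair is given. Communication bounds for exact linear algebra over finite fields or the integers appear in \cite{LSWW,VWW,W}, and matrix-vector query bounds at condition number $d^2$ appear in \cite{BHSW}.

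Several ingredients have precedents. The relation between $\det O$ and the rank of $\Id-O$ is classical, and Wang \cite{W} uses it, for isometries of a split form, in his work on integer singularity. Childs \cite{C} uses the determinant of a Gaussian matrix as a witness against quantum matrix-vector queries. Bounding the bias of a large set by hypercontractivity is a standard method, see e.g.\ \cite{KR}. Lemma \ref{kato} is a refined Kato inequality in the tradition of \cite{SW,CGH}, and Lemma \ref{arch} is a relative of the matrix Bochner--Hecke identities of \cite{H}. Part (ii) is a simple consequence of the classical theory of the Wishart distribution \cite{M}.

\section{Proof of the theorem}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The minor of a matrix $S$ with rows $I$ and columns $J$ is denoted by $[S]_{I,J}$. Until the last step of part (i) we assume that $d\ge5$, and we put
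$$
k=d-2,\qquad\delta=\eta/4,\qquad\sigma=\delta^2/\sqrt k .
$$

We start with the two random covariance matrices. For a real $k\times k$ matrix $M$, define a linear map $B(M)$ of $\RR\times\RR\times\RR^k=\RR^d$ by
\begin{equation}\label{defB}
B(M)(\zeta,\xi,z)=\big(\sigma\zeta+\xi,\ -z_1,\ (\Id-M)z+\xi e_1\big).
\end{equation}
Let $O_+$ be uniform on the component $\{\det(-O)=1\}$ of $O(k)$. Put $R=\Id-2e_1e_1^T$ and $O_-=O_+R$, so that $O_-$ is uniform on the other component. Define
$$
A_\pm=\tfrac19B(O_\pm)B(O_\pm)^T .
$$

\begin{lemma}\label{instance}
Almost surely, $A_+$ and $A_-$ are invertible and $\rho(A_-)=0$. With probability at least $1-2\delta$, we have $\rho(A_+)\ge1-\eta$ and both matrices belong to $\mathcal A_\kappa$ with $\kappa=3600\,\delta^{-6}d^2$.
\end{lemma}

\pf
The analytic function $\det(\Id-O)$ is nonzero at $-\Id$, so $V=(\Id-O_+)^{-1}$ exists almost surely. The identity $\det(\Id-O)=\det(-O)\det(\Id-O^T)$ shows that $\Id-O_-$ is singular. It differs from $\Id-O_+$ by a matrix of rank one, so its kernel is a line, spanned by a unit vector $\theta$. By invariance under conjugation this line is uniformly distributed. In particular $\PP(|\theta_1|\le t)\le t\sqrt k$. Since $(\Id-O_+)R\theta=R\theta-\theta=-2\theta_1e_1$, we get
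$$
V_{1,1}=\frac12,\qquad g:=|Ve_1|=|V^Te_1|=\frac1{2|\theta_1|},\qquad\PP(g>t)\le\frac{\sqrt k}{2t},
$$
where we also used that $V$ is normal.

If $x$ is an independent uniform unit vector, then $|Vx|$ has the same law as $g$. Given $V$, we have $|Vx|\ge\|V\|/(2\sqrt k)$ with probability at least $\frac12$. Hence $\PP(\|V\|>t)\le2k/t$. So with probability at least $1-2\delta$,
\begin{equation}\label{good}
g\le\frac{\sqrt k}{2\delta},\qquad\|V\|\le\frac{2k}\delta .
\end{equation}

Suppose that $B(O_\pm)(\zeta,\xi,z)=(y_1,y_2,y)$ has norm at most one. Then $(\Id-O_+)z+\xi e_1=y'$, where $y'$ is either $y$ or $y+2y_2O_+e_1$, and $|y'|\le3$. Solving, we find
$$
\xi=2\big((Vy')_1+y_2\big),\qquad z=Vy'-\xi Ve_1,\qquad\zeta=(y_1-\xi)/\sigma .
$$
Thus $B(O_\pm)$ is invertible. Under (\ref{good}) we have $|\xi|\le5\sqrt k/\delta$, $|z|\le9k/\delta^2$ and $|\zeta|\le6k/\delta^3$, so $\|B(O_\pm)^{-1}\|\le20k/\delta^3$. Also $\|B(O_\pm)\|\le3$. This gives the claim about the spectrum.

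Finally, let $(\zeta,\xi,z)$ be a standard Gaussian vector, and condition the last $k$ coordinates of (\ref{defB}) to vanish. Then $(\xi,z)$ becomes a standard Gaussian on a line, still independent of $\zeta$. For $O_-$ this line is spanned by $(0,\theta)$. The first two coordinates are then $\sigma\zeta$ and $-z_1$, which are independent. For $O_+$ it is spanned by $(1,-Ve_1)$. The first two coordinates are then $\sigma\zeta+\xi$ and $\xi/2$, where $\xi$ has variance $1/(1+g^2)$. Under (\ref{good}),
$$
\rho(A_+)=\big(1+\sigma^2(1+g^2)\big)^{-1/2}\ge(1+\delta^2)^{-1/2}\ge1-\eta .
$$
\qed

Next we express the difference between the two components as a derivative. For functions of a square matrix, let $\det(\partial)$ be the determinant of the matrix of partial derivatives. When $k=1$, the following identity is Archimedes' theorem that a coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$.

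\begin{lemma}\label{arch}
Let $O$ be Haar distributed on $O(k)$, and let $M$ be the upper left $k\times k$ block of a Haar distributed element of $O(k+2)$. For every smooth function $\varphi$ on $\RR^{k\times k}$,
\begin{equation}\label{archeq}
k!\,\EE[\det(O)\varphi(O)]=\EE[(\det(\partial)\varphi)(M)].
\end{equation}
Moreover, $\EE\,|\det B(M)|^{-1}\le k/\sigma$.
\end{lemma}

\pf
We may assume that $\varphi$ has compact support. For a positive definite $W$, put
$$
F_1(W)=\frac{k!\,\EE[\det(O)\varphi(OW^{1/2})]}{\det(W)^{1/2}},\qquad F_2(W)=\EE[(\det(\partial)\varphi)(MW^{1/2})].
$$
Let $\Gamma$ be a $k\times k$ matrix with independent $N(0,S^{-1})$ rows. The operator $\det(\partial)$ differentiates once in each row, so integration by parts gives
$$
\EE[(\det(\partial)\varphi)(\Gamma)]=\det(S)\,\EE[\det(\Gamma)\varphi(\Gamma)].
$$
Let $W_j$ be a $k\times k$ Wishart matrix with covariance $S^{-1}$ and $j$ degrees of freedom, independent of $O$ and $M$. By polar decomposition, $\Gamma$ has the law of $OW_k^{1/2}$. Adding two rows before taking the polar decomposition shows that it also has the law of $MW_{k+2}^{1/2}$. The density of $W_{k+2}$ with respect to the law of $W_k$ is $\det(SW)/k!$. Therefore
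$$
\EE F_2(W_{k+2})=\frac1{k!}\EE[\det(SW_k)F_1(W_k)]=\EE F_1(W_{k+2}).
$$
This holds for all positive definite $S$. By uniqueness of the Laplace transform and continuity, $F_1=F_2$. Taking $W=\Id$ gives (\ref{archeq}).

Let $D$ be obtained from $M$ by deleting its first row and column. From (\ref{defB}) we have $|\det B(M)|=\sigma\det(\Id-D)$. For $0<t<1$, the coefficient of $t^j$ in $\det(\Id-tD)^{-1}$ is the trace of $p\mapsto p(D\,\cdot)$ on homogeneous polynomials of degree $j$. The law of $D$ is invariant under right multiplication by orthogonal matrices, so the expectation of this operator maps every polynomial to a radial one. Its trace is therefore $0$ for odd $j$, and $\EE|De|^j$ for even $j$, where $e$ is a fixed unit vector. Consequently,
$$
\EE\frac1{\det(\Id-tD)}=\EE\frac1{1-t^2|De|^2}\le\EE\frac1{1-|De|^2}=k,
$$
because $1-|De|^2$ has the distribution $\mathrm{Beta}(\frac32,\frac{k-1}2)$. Now let $t\to1$ and use Fatou's lemma.
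\qed

We turn to the moment inequality for minors. It rests on the following estimate for tensors.

\begin{lemma}\label{kato}
Let $T$ be a symmetric $j$-linear form on the complex matrices of a given size, $j\ge1$. If $j\ge3$, assume that $T(X,X,X,\cdot,\dots,\cdot)=0$ whenever $X$ has rank one. Then for every matrix $H$,
$$
|T(\cdot,\dots,\cdot,H)|^2\le\frac4j\,|T|^2|H|^2 .
$$
\end{lemma}

\pf
We use these facts about the symmetric group $S_j$ (see \cite{OV}). The irreducible representation with diagram $\lambda$, of dimension $f^\lambda$, restricts to $S_{j-1}$ as the direct sum of the representations $\mu$ obtained by removing one box. On the summand $\mu$, the element $\mathcal J=\sum_{i<j}(i\ j)$ acts as the column number minus the row number of the removed box.

Regard $T$ as an array with $j$ row indices and $j$ column indices, and let $S_j$ act on such arrays by permuting the \emph{row indices only}. Polarize the assumption for $X=xy^T$, first in $y$ and then in $x$. This shows that symmetrization over any three row indices annihilates $T$. The same is then true throughout the $S_j$-module generated by $T$. A representation whose diagram has at least three columns contains an $S_3$-invariant vector. Hence only diagrams with at most two columns occur in this module.

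By the singular value decomposition we may assume that $H$ is diagonal. Let $\Pi$ be the projection onto the entries whose last row index equals their last column index. By Cauchy--Schwarz, it suffices to prove that $|\Pi T|^2\le\frac4j|T|^2$.

Put $K=2-\mathcal J$. Let $\mathcal H$ be the sum of the isotypic components of $S_{j-1}$ whose diagrams have at most two columns. A box added to such a diagram lies in one of the first three columns, so $K\ge0$ on $\mathcal H$. We have $T\in\mathcal H$, and also $\Pi T\in\mathcal H$, since $\Pi$ commutes with $S_{j-1}$. Moreover, $T$ lies in the span of the eigenvectors of $K$ with eigenvalue at least one, so $K^{-1}T$ is defined.

The operator $\Pi\,(i\ j)\,\Pi$ is the projection onto the entries whose $i$-th row index, last row index and last column index all agree. It is nonnegative, so $\Pi K\Pi\le2\Pi$. Thus
\begin{equation}\label{cs}
|\Pi T|^4=|\langle T,\Pi T\rangle|^2\le\langle T,K^{-1}T\rangle\,\langle\Pi T,K\Pi T\rangle\le2\langle T,K^{-1}T\rangle\,|\Pi T|^2 .
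\end{equation}

Since $T$ is invariant under simultaneous permutations of its row and column indices, $\pi\mapsto\langle T,\pi T\rangle$ is a class function on $S_j$. Therefore the squared norm of the $\lambda$-isotypic part of $T$ is divided among the summands $\mu$ in the proportions $f^\mu/f^\lambda$. If the columns of $\lambda$ have lengths $s\ge t\ge0$, the hook length formula gives
$$
f^\lambda=\frac{j!\,(s-t+1)}{(s+1)!\,t!}.
$$
For a box removed from the first or from the second column, $K$ equals $s+1$ or $t$ respectively, and the proportions are
$$
\frac{(s+1)(s-t)}{j(s-t+1)}\qquad\mbox{and}\qquad\frac{t(s-t+2)}{j(s-t+1)}.
$$
The second summand is absent if $t=0$. In all cases the average of $K^{-1}$ is at most $2/j$. So $\langle T,K^{-1}T\rangle\le\frac2j|T|^2$, and (\ref{cs}) completes the proof.
\qed

For a polynomial $P$ in the entries of a real standard Gaussian matrix $Z$, let $\wick{P}$ be its Wick ordering. It is obtained by replacing each power of an entry by the monic Hermite polynomial of the same degree. This operation is linear, commutes with differentiation, and respects products of polynomials in disjoint sets of variables. It satisfies
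\begin{equation}\label{wick}
\EE[f(Z)\wick{P}(Z)]=\EE[(P(\partial)f)(Z)],\qquad\|\wick{P}\|_2^2=\EE|P(G)|^2,
\end{equation}
where $f$ is smooth with bounded derivatives and $G$ is a complex standard Gaussian matrix. We will often use the elementary bound
\begin{equation}\label{binom}
\binom{\ell+a}{\ell}\le(1+u)^\ell(1+1/u)^a\le e^{u\ell}(2/u)^a,\qquad0<u\le1 .
\end{equation}

\begin{lemma}\label{hyper}
Let $F$ be one of the following:
\begin{enumerate}
\item[(a)] $\wick{P}(Z)$, where $P$ is a linear combination of products of two $r\times r$ minors of $Z$. In this case put $\ell=2r$.
\item[(b)] A linear combination of the $\ell\times\ell$ minors of a Haar distributed matrix in $U(d)$.
\end{enumerate}
Then for every even $q\ge2$ and every $0<u\le1$,
$$
\|F\|_q\le\binom{\ell+4q-8}{\ell}^{1/2}\|F\|_2\le e^{u\ell/2}(2/u)^{2q-4}\|F\|_2 .
$$
\end{lemma}

\pf
Assume that $F\ne0$. Let $v_j$ be the tensor of all $j$-th derivatives of the polynomial $F$ with respect to the matrix entries, taken holomorphically in case (b). A minor is affine along every rank-one direction. So in both cases Lemma \ref{kato} applies to $v_j$ at every point.

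Let $\mathcal L$ be the Ornstein--Uhlenbeck operator in case (a). In case (b) let it be the Laplacian of $U(d)$ for the metric $\mathrm{Re}\tr(X^*Y)$. For $j<\ell$ we have $\mathcal Lv_j=-\lambda_jv_j$ with a scalar $\lambda_j>0$. Indeed, the components of $v_j$ belong to a single Wiener chaos in case (a), and are matrix coefficients of the irreducible representation $\wedge^{\ell-j}\CC^d$ in case (b).

In both cases $|\nabla v_j|=|v_{j+1}|$. In case (b) this holds because a real orthonormal basis of a tangent space of $U(d)$ is a complex orthonormal basis of $\CC^{d\times d}$. By Lemma \ref{kato}, the derivative of $v_j$ in any unit direction has squared norm at most $\frac4{j+1}|v_{j+1}|^2$. The same bound therefore holds for $\big|\nabla|v_j|\big|^2$ wherever $v_j\neq0$. Integration by parts and H\"older's inequality give
\begin{align*}
\lambda_j\EE|v_j|^q&=\EE\Big[|v_j|^{q-2}\Big(|\nabla v_j|^2+(q-2)\big|\nabla|v_j|\big|^2\Big)\Big]\\
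&\le\Big(1+\frac{4(q-2)}{j+1}\Big)\|v_j\|_q^{q-2}\|v_{j+1}\|_q^2 .
\end{align*}
For $q=2$ the first line reads $\lambda_j\|v_j\|_2^2=\|v_{j+1}\|_2^2$. Dividing, we obtain
$$
\frac{\|v_j\|_q^2}{\|v_j\|_2^2}\le\Big(1+\frac{4q-8}{j+1}\Big)\frac{\|v_{j+1}\|_q^2}{\|v_{j+1}\|_2^2}.
$$
Since $v_\ell$ is constant, multiplying over $0\le j<\ell$ proves the first inequality. The second is (\ref{binom}).
\qed

We can now bound the correlation between a product set and the minors of the pooled sample. Let $Z_1,\dots,Z_m$ be independent standard Gaussian $d\times n$ matrices, and put $Z=(Z_1,\dots,Z_m)$, so that $ZZ^T=\sum_iZ_iZ_i^T$. Define
$$
\varepsilon(q,m)=e^{-\Delta/8}\left(\frac{32d}\Delta\right)^{19qm}.
$$

\begin{lemma}\label{rect}
Let $f(Z)=\prod_if_i(Z_i)$, where the $f_i$ are measurable with values in $[0,1]$. Let $a$ be the array
$$
a_{I,J}=\EE\big[f(Z)\,\wick{[ZZ^T]_{I,J}}\big],\qquad|I|=|J|=k .
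$$
Then for every even $q\ge2$,
$$
|a|\le k!\,\frac d{\sqrt2}\,\varepsilon(q,m)\,(\EE f)^{1-1/q}.
$$
\end{lemma}

\pf
We encode arrays of minors by functions on $U(d)$. By Schur's orthogonality relations, the $r\times r$ minors of $U$ are orthogonal in $L^2(U(d))$, with squared norm $\binom dr^{-1}$. For a homogeneous polynomial $p$ of degree $r\le d$ in the entries of $U$, let $Qp$ be its orthogonal projection onto their span.

Write $p(U)=\tr(TU^{\otimes r})$, and let $P_r$ be the antisymmetrizing projection on $(\CC^d)^{\otimes r}$. The representation $\wedge^r\CC^d$ occurs exactly once in this tensor power, so $Qp(U)=\tr(TP_rU^{\otimes r})$. Since $(P_r\otimes P_{r'})P_{r+r'}=P_{r+r'}$, it follows that
\begin{equation}\label{assoc}
Q(pp')=Q(Qp\cdot Qp').
\end{equation}
For a $d\times d$ matrix $S$, put
$$
E_r(S)=Q\left(\frac{(\tr S^TU)^r}{r!}\right)=\frac1{r!}\sum_{|I|=|J|=r}[S]_{I,J}[U]_{I,J}.
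$$
The multinomial formula and (\ref{assoc}) give
$$
E_k(ZZ^T)=\sum_{r_1+\dots+r_m=k}Q\Big(\prod_iE_{r_i}(Z_iZ_i^T)\Big).
$$
Apply Wick ordering in $Z$, multiply by $f$, and take expectations. By independence,
\begin{equation}\label{expand}
h:=\frac1{k!}\sum_{I,J}a_{I,J}[U]_{I,J}=\sum_{r_1+\dots+r_m=k}Q\Big(\prod_ih_{i,r_i}\Big),
\end{equation}
where $h_{i,r}=\EE[f_i(Z_i)\,\wick{E_r(Z_iZ_i^T)}]$. Fix $0<u\le1$.

\medskip
\emph{One factor.} If $r>n$, then $h_{i,r}=0$. Otherwise, let $W$ be a real array with $|W|=1$, and put $P_W(Z_i)=\sum_{I,J}W_{I,J}[Z_iZ_i^T]_{I,J}$. By the Cauchy--Binet formula, $P_W$ is a sum of $\binom nr$ terms $\langle W,\omega\otimes\omega\rangle$, where $\omega$ is the exterior product of $r$ of the columns. In particular Lemma \ref{hyper}(a) applies to it.

At a complex Gaussian matrix these terms are orthogonal, as one sees by multiplying the columns by independent phases. The vectors $\omega\otimes\omega$ span an irreducible representation of $U(d)$, namely the one generated by the tensor square of a highest weight vector of $\wedge^r\CC^d$. By Schur's lemma, the second moment operator of $\omega\otimes\omega$ is a multiple of the projection onto this span. Testing on $(e_1\wedge\dots\wedge e_r)^{\otimes2}$ identifies the multiple as $\EE|\det G|^4=r!\,(r+1)!$, where $G$ is an $r\times r$ complex Gaussian matrix. Hence, by (\ref{wick}),
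$$
\|\wick{P_W}\|_2^2\le\binom nr\,r!\,(r+1)! .
$$
H\"older's inequality gives $\EE[f_i\wick{P_W}]\le(\EE f_i)^{1-1/q}\|\wick{P_W}\|_q$. Taking the supremum over $W$ and using Lemma \ref{hyper}(a), we get
\begin{align}
\|h_{i,r}\|_2&\le(\EE f_i)^{1-1/q}\,e^{ur}(2/u)^{2q-4}\left((r+1)\binom nr\Big/\binom dr\right)^{1/2}\nonumber\\
&\le(\EE f_i)^{1-1/q}\,e^{2ur}(2/u)^{2q}\,(n/d)^{r/2}.\label{one}
\end{align}
In the last step we bounded $r+1$ by (\ref{binom}).

\medskip
\emph{The product.} We claim that whenever $\sum r_i=k$,
\begin{equation}\label{prod}
\Big\|Q\Big(\prod_ih_{i,r_i}\Big)\Big\|_2\le e^{uk}(2/u)^{32m}\prod_i\|h_{i,r_i}\|_2 .
\end{equation}
Add factors equal to $1$ so that the number of factors is a power of two, $2^t<2m$. By (\ref{assoc}) we may multiply them in pairs, in $t$ rounds, applying $Q$ after each multiplication. For each pair we have $\|Q(pp')\|_2\le\|p\|_4\|p'\|_4$. In round $j=0,\dots,t-1$ there are $2^{t-j}$ factors, of total degree $k$. Apply Lemma \ref{hyper}(b) to each of them, with exponent $4$ and with $2^{-j}u$ in place of $u$. Since $2^{j+1}/u\le(2/u)^{j+1}$, in this round the product of the $L^2$ norms grows by a factor of at most
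$$
\exp(2^{-j-1}uk)\,(2/u)^{4(j+1)2^{t-j}} .
$$
As $\sum_{j\ge0}(j+1)2^{-j}=4$, this proves (\ref{prod}).

\medskip
By (\ref{binom}), the sum in (\ref{expand}) has at most $e^{uk}(2/u)^m$ terms. Combining this with (\ref{one}) and (\ref{prod}),
$$
\|h\|_2\le(\EE f)^{1-1/q}\,(n/d)^{k/2}e^{4uk}\,(2/u)^{(2q+33)m}.
$$
Choose $u=\Delta/(16d)$. Then $(n/d)^{k/2}e^{4uk}\le e^{-k\Delta/(4d)}\le e^{-\Delta/8}$. The lemma follows, since $2q+33\le19q$ and $|a|=k!\binom d2^{1/2}\|h\|_2$.
\qed

\noindent\emph{Proof of Theorem \ref{main}(i).}
Let $f$ be a product as in Lemma \ref{rect}, and suppose at first that its factors are smooth and compactly supported. Put $\Phi(B)=\EE f(BZ)$. We claim that for invertible $B$ and $|I|=|J|=k$,
\begin{equation}\label{deriv}
[\partial]_{I,J}\Phi(B)=\sum_{|I'|=k}[B^{-1}]_{I',I}\ \EE\big[f(BZ)\,\wick{[ZZ^T]_{I',J}}\big].
\end{equation}
The linear change of variables $H\mapsto BH$ and the Cauchy--Binet formula reduce this to the case $B=\Id$. By Fourier inversion, it is enough to check that case for $f(X)=e^{i\langle\Xi,X\rangle}$. Then $\Phi(B)=\exp(-|B^T\Xi|^2/2)$ is a product over the columns of $B$, and a minor of $\partial$ differentiates at most once in each column. So
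$$
[\partial]_{I,J}\Phi(\Id)=[-\Xi\Xi^T]_{I,J}\,e^{-|\Xi|^2/2},
$$
which by (\ref{wick}) is the right hand side of (\ref{deriv}).

Now put $\varphi(M)=\Phi(B(M))$ and $I=\{3,\dots,d\}$. Then $\det(\partial)\varphi(M)=(-1)^k[\partial]_{I,I}\Phi(B)$ at $B=B(M)$. The first two rows of $B$ are orthogonal, with squared norms $1+\sigma^2$ and $1$. By Cauchy--Binet and Jacobi's formula for complementary minors,
$$
\sum_{I'}[B^{-1}]_{I',I}^2=[(BB^T)^{-1}]_{I,I}=\frac{1+\sigma^2}{(\det B)^2}\le\frac2{(\det B)^2}.
$$
The function $Z\mapsto f(BZ)$ is again a product, with expectation $\varphi(M)$. Apply Cauchy--Schwarz and Lemma \ref{rect} in (\ref{deriv}), and insert the result in (\ref{archeq}). With $O$ and $M$ as in Lemma \ref{arch}, this gives
\begin{equation}\label{bias}
\big|\EE[\det(O)\varphi(O)]\big|\le d\,\varepsilon(q,m)\ \EE\frac{\varphi(M)^{1-1/q}}{|\det B(M)|}.
\end{equation}
Every measurable $[0,1]$-valued factor is an almost everywhere limit of smooth, compactly supported ones with values in $[0,1]$. The matrices $B(O)$ and $B(M)$ are almost surely invertible, and $|\det B(M)|^{-1}$ is integrable. By dominated convergence, (\ref{bias}) holds for measurable factors as well.

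Consider a deterministic $b$-bit protocol with $b\ge1$. It has at most $2^b$ possible transcripts. The inputs leading to a given transcript $\tau$ form a product set, which restricts at most $m'=\min(m,b)$ of the machines. Let $\varphi_\tau(M)$ be the probability of $\tau$ when the covariance is $B(M)B(M)^T/9$. Ignoring the unrestricted machines, we can apply (\ref{bias}) to $\varphi_\tau$ with $m'$ in place of $m$. Since $\sum_\tau\varphi_\tau=1$, H\"older's inequality gives $\sum_\tau\varphi_\tau^{1-1/q}\le2^{b/q}$. Let $\tau_\pm$ be the transcript obtained by first drawing $A_\pm$ and then drawing the samples. Using Lemma \ref{arch} once more,
\begin{equation}\label{tv}
d_{TV}(\tau_+,\tau_-)=\sum_\tau\big|\EE[\det(O)\varphi_\tau(O)]\big|\le\frac{d^2}\sigma\,2^{b/q}\,\varepsilon(q,m').
\end{equation}
For a randomized protocol, condition on the shared randomness. The same bound then holds for the distance between the two laws of the output.

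It remains to choose $q$. Take $C\ge3600\,\delta^{-6}$. Both hypotheses in (\ref{test}) occur in $\mathcal A_\kappa$, so a successful protocol has $b\ge1$. Write $L=\log(ed/\Delta)\ge1$, and suppose that $mb<c(\Delta/L)^2$, where $c=c(\eta)$ is sufficiently small. Then
$$
1\le m'\le\sqrt c\,\Delta/L .
$$
In particular $d>\Delta\ge c^{-1/2}$, so the assumption $d\ge5$ is justified. Let $q$ be the largest even integer not exceeding $\Delta/(2500\,m'L)$. For small $c$ we have $q\ge2$ and $q\ge\Delta/(5000\,m'L)$. Since $\log(32d/\Delta)\le4L$,
$$
19qm'\log\frac{32d}\Delta\le\frac\Delta{32},\qquad\frac bq\le5000\,c\,\Delta\le\frac\Delta{32}.
$$
Also $\log d\le L+\log\Delta\le\sqrt c\,\Delta+\log\Delta$. Hence $d^2/\sigma\le d^3/\delta^2\le e^{\Delta/32}$ when $c$ is small. So the right hand side of (\ref{tv}) is at most $e^{-\Delta/32}\le\delta$.

When the sign is chosen uniformly, the protocol therefore identifies it with probability at most $\frac12+\frac\delta2$. On the other hand, by Lemma \ref{instance} and our assumption, it does so with probability at least $\frac12+\eta-2\delta=\frac12+2\delta$. This is a contradiction.
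\qed

\noindent\emph{Proof of Theorem \ref{main}(ii).}
A machine can condition a coordinate to vanish at the price of one sample. To see this, let $\Delta<D\le d$, and split its $d\times n$ data matrix into the first $D$ rows $Y'$ and the remaining rows $Y''$. Let $A_D$ be the inverse of the upper left $D\times D$ block of $A^{-1}$. Then $Y'=HY''+\Gamma$, where $H$ is deterministic, and $\Gamma$ is independent of $Y''$ and has independent $N(0,A_D)$ columns. Choose, as a function of $Y''$, a matrix $F$ with $D-\Delta$ orthonormal columns such that $Y''F=0$. The columns of $Y'F=\Gamma F$ are then $D-\Delta$ independent samples of $N(0,A_D)$. The spectrum of $A_D$ lies in $[1/\kappa,1]$, and $\rho(A_D)=\rho(A)$.

Choose $\nu=\nu(\eta)\ge2$ such that the empirical correlation of $\nu+2$ samples of any nondegenerate centered Gaussian pair is within $\eta/2$ of the true correlation with probability at least $1-\eta/2$. This is possible by Chebyshev's inequality. Take $C\ge\nu$ and $D=\min(d,2\Delta+\nu)$. If $D<d$, two machines together produce $2(D-\Delta)=D+\nu$ samples of $N(0,A_D)$. If $D=d$, that many are available because $mn\ge d+\nu$.

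Let $S$ be the sum of the outer products of these $D+\nu$ samples. Apply the conditioning argument again, this time down to two coordinates. It shows that $\rho(S)$ is distributed as the empirical correlation of $\nu+2$ samples of a pair with correlation $\rho(A)$.

Finally, $\EE\tr S\le D(D+\nu)$ and $\EE\tr S^{-1}=\tr(A_D^{-1})/(\nu-1)\le\kappa D$. By Markov's inequality, with probability at least $1-\eta/2$ both traces are at most $4/\eta$ times these bounds. On this event the entries of the samples are polynomially bounded in $\kappa D/\eta$, and rounding them to a precision polynomial in $\eta/(\kappa D)$ changes $\rho(S)$ by at most $\eta/2$. The machines write the truncated and rounded samples on the board. This takes $O(D(D+\nu)\log(\kappa D/\eta))$ bits, which is at most $C\Delta^2\log(2\kappa\Delta)$.
\qed

\noindent\emph{Proof of Corollary \ref{stream}.}
Give consecutive blocks of $n=\lfloor d/2\rfloor$ samples to $m=\lceil N/n\rceil$ machines. They simulate the algorithm by writing its memory on the board after every block of every pass, which takes $pms$ bits. Theorem \ref{main}(i) gives $m^2ps\ge c_1d^2$, with $c_1=c_1(\eta)>0$. If $m\ge2$, then $N\ge mn/2$ and the claim follows. If $m=1$, the machine needs to write only its answer. The theorem then bounds $d$ in terms of $\eta$, and the claim holds after decreasing $c'$.
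\qed

\begin{remark}
The two components of the orthogonal group also give the exact threshold in the theorem of \cite{E}. The rank considered there is the dimension of $\mathrm{span}\{e_1,e_2\}\cap\mathrm{range}(A)$. Take $O_\pm$ in $O(d)$ and $A=(\Id-O_\pm)(\Id-O_\pm)^T$. This rank is almost surely $2$ for $O_+$ and $1$ for $O_-$. The samples are the columns of $(\Id-O_\pm)Z$. If $n\le d-1$, then given $Z$ there is a reflection fixing all its columns, so $O_+Z$ and $O_-Z$ have the same law. Thus no rule succeeds with probability greater than $\frac12$ for every $A$. With $n=d$, the samples almost surely span the range of $A$ and determine the rank.
\end{remark}

\begin{remark}\label{cond}
Suppose that $mn\ge2d$ and that $d$ is large. With high probability, the pooled empirical covariance has its spectrum in $[c/\kappa,C]$. Chebyshev iteration approximates the first two columns of its inverse using $O(\sqrt\kappa\log(2\kappa))$ matrix-vector products, and each product takes $O(md\log(\kappa md))$ bits. So for bounded $m$ and $\kappa\le d^{2-\epsilon}$, the communication is $o(d^2)$.
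\end{remark}

\begin{remark}
The proof of Theorem \ref{main}(i) uses only the number $m'\le b$ of machines that write on the board. Hence $b\ge\sqrt c\,\Delta/\log(ed/\Delta)$ for any number of machines. It remains open whether a bound of order $\Delta^2$, up to logarithms, holds for all $m$.
\end{remark}

\end{document}
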